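# Shortest Path Interdiction Is Polynomial Whenever It Is Submodular or Supermodular

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Jiang and Shen recently gave conditions under which the defender's optimal value in network interdiction is submodular or supermodular in the attack, and used them to generate cutting planes. We ask whether these properties can be recognized in a given instance, and whether they make the attacker's problem easy. For shortest path (SP) interdiction on an arbitrary directed network, both answers are yes. Each property can be decided in polynomial time. If either holds, an optimal attack under a cardinality budget can be found in strongly polynomial time, and a knapsack budget admits a fully polynomial-time approximation scheme (FPTAS). The conclusion fails for maximum flow (MaxF) and min-cost flow (MinCF) interdiction, where recognizing submodularity is coNP-complete and the attacker's problem remains NP-hard under either property.

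## 1 Introduction

In SP interdiction, an attacker lengthens some arcs of a directed network $\mathcal G=(\mathcal V,\mathcal A)$, and a defender then travels from $s$ to $t$ along a shortest path. Arc $j$ has length $c_j$. If it belongs to the set $\mathcal A_a$ of $N$ attackable arcs, the attacker can pay $w_j$ to raise its length to $c_j+\delta_j$. Let $\phi(S)$ be the $s$–$t$ distance after the arcs in $S$ are attacked. The attacker solves

$$\max\{\phi(S):\ S\subseteq\mathcal A_a,\ w(S)\le\Gamma\}.\tag{1}$$

The case $w\equiv1$ is the *cardinality budget*.

**Definition 1.** The function $\phi$ is *submodular* if $\phi(S)+\phi(T)\ge\phi(S\cup T)+\phi(S\cap T)$ for all $S,T$. It is *supermodular* if the reverse inequality always holds.

**Assumption 1.** The vectors $c,\delta$ are nonnegative and rational, and $t$ is reachable from $s$. The attack costs and the budget are integers with $1\le w_j\le\Gamma$.

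Zhou, Jiang and Shen [1] use the properties in Definition 1 to speed up integer programming methods for interdiction. Their work suggests the following question.

> *Given a network together with its numerical data, how hard is it to decide whether $\phi$ is submodular or supermodular, and how hard is (1) when it is?*

### 1.1 Review of Most Relevant Literature

Conditions that guarantee either property for all values of the data go back to Gale and Politof [2] and Granot and Veinott [3]. They are developed for interdiction in [1, Section 2]. For SP they require any two attackable arcs to have the same direction (submodularity), or opposite directions (supermodularity), on every undirected cycle containing both. For given data, [1, Section 3] offers sufficient conditions in general and characterizations for series-parallel networks only.

The closest recognition result is due to Koh and Sanità [4], who test submodularity of spanning tree games in polynomial time. Recognition is hard for polynomials in binary variables [5, 6].

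Problem (1) with a cardinality budget is NP-hard to approximate within a factor below 2 [7], and within any constant under the Unique Games Conjecture [8]. The known polynomial cases restrict the size of the attack, its effect, or the graph. Examples are series-parallel networks [9] and networks of bounded treewidth with unit lengths [10].

For general monotone submodular functions, the best ratio achievable under a cardinality budget is $1-1/e$ unless P = NP [11, 12]. The supermodular counterpart contains the densest subgraph problem. We know of no earlier polynomial algorithm for (1) that assumes only one of the two properties.

### 1.2 Preliminary

Discard the nodes unreachable from $s$, and add $\operatorname{dist}(s,u)-\operatorname{dist}(s,v)$ to the length of each arc $(u,v)$, with distances taken before the attack. Lengths stay nonnegative and $\phi$ changes by a constant. We may therefore assume that $\phi(\emptyset)=0$.

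For supermodularity it is convenient to list the arcs that are *not* attacked. Let $\psi(R):=\phi(\mathcal A_a\setminus R)$. This function is nonincreasing, and it is supermodular exactly when $\phi$ is.

For $i\in\mathcal A_a\cup\{s\}$ and $j\in\mathcal A_a\cup\{t\}$, let $d(i,j)$ be $c_j$ plus the distance from the head of $i$ to the tail of $j$ when all of $\mathcal A_a$ is attacked. Here $s$ is its own head, $t$ is its own tail, and $c_t=0$. A *route* in $R$ is a sequence $s,q_1,\dots,q_k,t$ with distinct $q_i\in R$, and its length is measured by $d$. Then

$$\psi(R)=\text{the minimum length of a route in }R.$$

Indeed, each route yields a walk that is no longer, and listing the arcs of $R$ on a path yields a route that is no longer. We replace infinite values of $d$ by $d(s,t)$, which leaves these minima unchanged.

### 1.3 Contributions of the Paper

**Theorem 1.** *For SP interdiction on an arbitrary directed network:*

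1. *Submodularity and supermodularity of $\phi$ can each be decided in strongly polynomial time.*
2. *If either property holds, (1) can be solved in time polynomial in the input size and $\Gamma$. For a cardinality budget, the algorithm is strongly polynomial.*
3. *If either property holds, there is an FPTAS for maximizing $\phi(S)-\phi(\emptyset)$ under arbitrary attack costs.*

The dependence on $\Gamma$ cannot be removed unless P = NP, because (1) on a single path is the knapsack problem. We also show that the theorem does not extend to general flows.

| Defender | Recognizing submodularity | Recognizing supermodularity | Optimal attack under either property, $w\equiv1$ |
|---|---|---|---|
| SP | polynomial | polynomial | polynomial |
| MaxF | coNP-complete | not settled here | NP-hard |
| MinCF | coNP-complete | coNP-complete | NP-hard |

### 1.4 Structure of the Paper

Sections 2 and 3 prove Theorem 1 for submodular and supermodular instances, respectively. Section 4 treats other defenders, and Section 5 concludes. All proofs are in Appendix A.

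*Notations:* We write $[n]=\{1,\dots,n\}$ and $(a,b]=\{a+1,\dots,b\}$. Adding an element to a set, or removing it, is written $S+q$ or $S-q$.

## 2 Submodularity in Shortest Path Interdiction

### 2.1 Check Conditions

Fix a shortest $s$–$t$ path $P$ under no attack. All its arcs have length zero. Number its attackable arcs $1,\dots,n$ in order of traversal, and let $O$ contain the other attackable arcs. If $n=0$ then $\phi\equiv0$, so assume $n\ge1$.

For an interval $I=(a,b]$ with $0\le a\le b\le n$, write $\rho(I)=\rho(a,b):=\phi(I)$.

**Proposition 1.** *The function $\phi$ is submodular if and only if*

*(i) $\phi((a,b]\cup O)=\rho(a,b)$ for $0\le a<b\le n$, and*

*(ii) $\rho(a,b)+\rho(a+1,b+1)\ge\rho(a,b+1)+\rho(a+1,b)$ for $0\le a<b<n$.*

*In that case,*

$$\phi(S)=\min\Big\{\sum_{I\in\mathcal I}\rho(I):\ \mathcal I\text{ is a family of intervals covering }S\setminus O\Big\}.\tag{2}$$

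Thus $O(n^2)$ shortest path computations decide submodularity. The proof is in Appendix A.1.

**Example 1.** Take numbers $z_0<\dots<z_n$ and an increasing concave function $g$ with $g(0)=0$. On nodes $s=0,\dots,t=n$, include a non-attackable arc $(a,b)$ of length $g(z_b-z_a)$ for all $a<b$. Add attackable arcs $(i-1,i)$ of length zero with large $\delta_i$. Then $\rho(a,b)=g(z_b-z_a)$, so $\phi$ is submodular. For $n\ge3$, the network is not series-parallel and violates the cycle condition of [1].

### 2.2 Solution Algorithm

Suppose that $\phi$ is submodular. We optimize over the delays that accumulate along $P$.

**Definition 2.** A *profile* on $[a,b]$ is a sequence $\pi_a\le\dots\le\pi_b$. Its *height* is $\pi_b-\pi_a$. Its *cost* is the sum of $w_i$ over the indices with $\pi_i>\pi_{i-1}$. Put $h_i(e):=\pi_i+\rho(i,e)$ for $i\le e\le n$. The profile is *admissible* if

$$\pi_e\le h_i(e)\qquad(a\le i\le e\le b),\tag{3}$$

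$$h_i(e)\ge\min\{h_a(e),h_b(e)\}\qquad(a<i<b\le e\le n).\tag{4}$$

Condition (3) bounds the delay that an interval can sustain. Condition (4) says that beyond $b$, the bounds imposed by interior indices follow from those imposed by the two ends. Although (3) couples every pair of indices, each admissible profile splits into two parts that interact only through their heights.

**Proposition 2.** *Let $b\ge a+2$. A profile on $[a,b]$ is admissible if and only if, for some $a<m<b$, its restrictions to $[a,m]$ and $[m,b]$ are admissible and their heights $\eta_1,\eta_2$ satisfy*

*(i) $\eta_1\le\rho(a,b-1)-\rho(m,b-1)$;*

*(ii) for each $e\ge b$, either $\eta_1\ge\rho(a,e)-\rho(m,e)$ or $\eta_2\le\rho(m,e)-\rho(b,e)$;*

*(iii) $\eta_1+\eta_2\le\rho(a,b)$.*

The proof, in Appendix A.2, uses the single-crossing property familiar from concave dynamic programming [14]. The splitting is analogous to dynamic programming over Voronoi diagrams [15].

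Let $F(a,b,k)$ be the largest height of an admissible profile on $[a,b]$ of cost at most $k$. Then $F(i-1,i,k)$ is $\rho(i-1,i)$ if $k\ge w_i$, and zero otherwise.

**Proposition 3.** *The optimal value of (1) is $F(0,n,\Gamma)$. For $b\ge a+2$,*

$$F(a,b,k)=\max_{a<m<b,\ 0\le k'\le k}\ \min\{\rho(a,b),\ \bar\eta_1+\bar\eta_2\},$$

*where*

$$\bar\eta_1=\min\{F(a,m,k'),\ \rho(a,b-1)-\rho(m,b-1)\},$$

$$\bar\eta_2=\min\Big\{F(m,b,k-k'),\ \min_{e\ge b:\ \bar\eta_1<\rho(a,e)-\rho(m,e)}\big(\rho(m,e)-\rho(b,e)\big)\Big\},$$

*and an empty minimum is $+\infty$. Given $\rho$, an optimal attack can be found in $O(n^4\Gamma^2)$ operations. There is also an FPTAS.*

The proof is in Appendix A.3.

## 3 Supermodularity in Shortest Path Interdiction

### 3.1 Local Certificates

Renumber all attackable arcs $1,\dots,N$ so that $d(s,1)\le\dots\le d(s,N)$, and place $s$ first and $t$ last. For $Q\subseteq[N]$, let $\ell(Q)$ be the length of the route that visits all of $Q$ in increasing order. Clearly $\psi(Q)\le\ell(Q)$.

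Call $R$ *good* if $\psi$ is supermodular on the subsets of $R$.

**Definition 3.** The *window* $W_q(Q)$ consists of the two largest elements of $Q$ that are at most $q$ and the two smallest that exceed $q$, as far as these exist. A set $Q\subseteq R$ *certifies* $R$ if

$$\psi(W_q(Q)+q)=\ell(W_q(Q))\qquad\text{for every }q\in R.$$

**Proposition 4.** *Every good set $R$ has a certificate, and every certificate $Q$ of a good set $R$ satisfies $\ell(Q)=\psi(R)$.*

Under supermodularity, therefore, the defender's optimality can be verified by examining at most five attackable arcs at a time. The proof is in Appendix A.4.

**Example 2.** On nodes $s=0,\dots,t=m$, take non-attackable arcs $(i-1,i)$ of length $\gamma_i$ and $(i,i-1)$ of length zero. Add arbitrary attackable shortcuts $(a_j,b_j)$ with $a_j<b_j$, length zero and large $\delta_j$. If $x$ is the indicator vector of the attack, then

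$$\phi(x)=\sum_i\gamma_i\prod_{j:\ i\in(a_j,b_j]}x_j.$$

This function is supermodular however the shortcuts cross.

### 3.2 Solution Algorithm

Certificates can be checked in one left-to-right pass. This turns (1) into a budgeted longest path problem in an acyclic network.

**Proposition 5.** *For every instance, one can construct in polynomial time a layered acyclic network $\mathcal D$ with $O(N^5)$ nonnegatively weighted arcs. Its paths from the source to the last layer correspond to the pairs $(Q,R)$ in which $Q$ certifies $R$, and have weight $\ell(Q)$. If $\phi$ is supermodular, then*

*(i) given $d$, problem (1) can be solved in $O(N^5\Gamma)$ operations, and it has an FPTAS;*

*(ii) $\operatorname{conv}\{(x,\phi(x)):x\in\{0,1\}^N\}$ is a linear image of the unit-flow polytope of $\mathcal D$.*

Part (ii) replaces the exponential family of supermodular cuts used in [1] by a formulation of polynomial size. The proof is in Appendix A.5.

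### 3.3 Check Conditions

For an arbitrary instance, define

$$\underline\psi(R):=\max\{\ell(Q):Q\text{ certifies }R\},\qquad \overline\psi(R):=\min\{\ell(Q):Q\subseteq R\},$$

with $\max\emptyset=-\infty$. Say that $W$ *spans* $q$ if $\psi(W+q)=\psi(W)$, and let $\operatorname{cl}(W)$ be the set of elements that $W$ spans.

**Proposition 6.** *The function $\phi$ is supermodular if and only if*

*(i) every set of at most five elements is good;*

*(ii) $\psi(\operatorname{cl}(W))=\psi(W)$ whenever $|W|\le4$;*

*(iii) $\underline\psi(X)+\underline\psi(Y)\le\overline\psi(X\cup Y)+\overline\psi(X\cap Y)$ for all $X,Y\subseteq[N]$.*

*Given $d$, these conditions can be checked in $O(N^{11})$ operations.*

Condition (iii) has exponentially many inequalities, but a single longest path computation finds the most violated one. Conditions (i) and (ii) rule out violations caused by routes that are not increasing. The proof is in Appendix A.6.

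Propositions 1, 3, 5 and 6 together prove Theorem 1.

## 4 Other Defenders

### 4.1 Special Cases That Reduce to Shortest Paths

**Corollary 1.** *Theorem 1 also holds for undirected networks. It holds as well for the repairing defender of [1, Section 4], whose value is*

$$\phi'(x)=\min_{z\in\{0,1\}^N}\{r^\top z+\phi(x-z)\},$$

*provided that $r\ge0$ and $c_j\ge\delta_j$ for all attackable $j$. Its first part holds for MaxF interdiction in planar networks whose source and sink share a face.*

The last class includes all two-terminal series-parallel networks. The proof is in Appendix A.7.

### 4.2 Maximum Flow and Min-Cost Flow

In MaxF interdiction, attacks lower capacities and the attacker minimizes the maximum flow. In MinCF interdiction, attacks lower capacities or raise costs and the attacker maximizes the minimum cost.

**Proposition 7.** *(i) Deciding whether the value function is submodular is coNP-complete for MaxF and MinCF. Deciding whether it is supermodular is coNP-complete for MinCF.*

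*(ii) In both models, finding an optimal attack under a cardinality budget is NP-hard for submodular instances and for supermodular instances.*

Part (ii) is a short consequence of known hardness results [17, 18, 19] and is included for comparison. The proof is in Appendix A.8.

## 5 Conclusions

For SP interdiction, submodularity and supermodularity are efficiently recognizable properties of an instance, and each makes the cardinality-budgeted problem exactly solvable in polynomial time. No assumption on the topology is needed.

We have not tested the algorithms numerically, and the exponent of the supermodularity test is too large for practical use. Reducing that exponent remains open, as does recognizing supermodularity for general MaxF instances.

## Appendix A Proofs

### A.1 Proof of Proposition 1

"⇒": Since $\phi(O)=0$, submodularity and monotonicity give (i). Condition (ii) is the submodular inequality for $(a,b]$ and $(a+1,b+1]$.

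"⇐": Summing (ii) over a rectangle of indices gives the Monge inequality

$$\rho(a,b)+\rho(a',b')\ge\rho(a,b')+\rho(a',b)\qquad(a\le a'\le b\le b').\tag{5}$$

Let $\hat\phi$ be the right side of (2). We show that $\phi=\hat\phi$ and that $\hat\phi$ is submodular.

Let the indices $0$ and $n+1$ stand for $s$ and $t$. For $i<j$, a *detour* from $i$ to $j$ is a walk from the head of $i$ to the tail of $j$. Completing it along $P$ shows that its length under the attack $(i,j-1]$ is at least $\rho(i,j-1)$.

*Step 1: $\phi\ge\hat\phi$.* By monotonicity we may assume $S\subseteq[n]$. Take a shortest path under $S$. List the arcs of $[n]\setminus S$ in the order in which it uses them, with $0$ at the start and $n+1$ at the end.

If $i<j$ are consecutive in the list, the section between them is a detour on which every arc of $[n]$ is attacked. Its length is therefore at least $\rho(i,j-1)$. These intervals $(i,j-1]$ cover $S$, since the list goes from $0$ to $n+1$ and avoids $S$. Hence $\phi(S)\ge\hat\phi(S)$.

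*Step 2: $\phi\le\hat\phi$.* Choose an optimal cover of $S\setminus O$ with the fewest intervals and, subject to that, the largest total size. By (5), no two of its intervals overlap or abut.

Let $I=(a,b]$ belong to the cover, and take a shortest path under $I\cup O$. By (i), its length is $\rho(I)$. Let $i$ be the last index of $\{0,\dots,a\}$ that it visits. Let $j$ be the first index of $\{b+1,\dots,n+1\}$ that it visits afterwards.

Every attackable arc on the detour from $i$ to $j$ lies in $I\cup O$. This detour therefore has length at most $\rho(I)$ under *every* attack. It follows that $\rho(i,j-1)\le\rho(I)$, and the choice of the cover forces $i=a$ and $j=b+1$.

Splice one such detour into $P$ for each interval of the cover. The retained arcs of $P$ are not in $S$, so the resulting walk has length at most $\hat\phi(S)$ under $S$.

*Step 3: $\hat\phi$ is submodular.* We use the standard uncrossing argument (cf. [13]). Combine optimal covers for $S$ and $T$ into one multiset. While two intervals intersect without being nested, replace them by their union and intersection. Coverage multiplicities are unchanged, and by (5) the total value does not increase. The process ends because the sum of squared sizes increases.

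In the final multiset, the distinct maximal intervals are disjoint and cover $(S\cup T)\setminus O$. After one copy of each is removed, the remaining intervals cover $(S\cap T)\setminus O$. ∎

### A.2 Proof of Proposition 2

By (5), for $i<m$,

$$h_m(e)-h_i(e)\ \text{ is nondecreasing in }e\ge m.\tag{6}$$

Conditions (i)–(iii) say, respectively, that

$$h_m(b-1)\le h_a(b-1),\qquad h_m(e)\ge\min\{h_a(e),h_b(e)\}\ \ (e\ge b),\qquad \pi_b\le h_a(b).$$

"⇐": By (i) and (6), $h_m(e)\le h_a(e)$ for $m\le e<b$. Together with (iii) and admissibility of the right part, this gives $\pi_e\le\min\{h_a(e),h_m(e)\}$ for $m\le e\le b$. Condition (4) for the left part then gives $\pi_e\le h_i(e)$ for $a<i<m$. Thus (3) holds on $[a,b]$.

For $e\ge b$, condition (4) for the two parts bounds each interior $h_i(e)$ below by $\min\{h_a(e),h_m(e),h_b(e)\}$. By (ii), this proves (4).

"⇒": Let $e^*\ge b-1$ be the largest index at which some $a<i<b$ has $h_i(e^*)\le h_a(e^*)$. It exists because $h_{b-1}(b-1)=\pi_{b-1}\le h_a(b-1)$. Choose $a<m<b$ minimizing $h_m(e^*)$.

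By (6), $h_m(e)\le h_a(e)$ for $m\le e\le e^*$, which gives (i). Conditions (ii) and (iii), and condition (3) for both parts, are inherited from the whole profile. It remains to prove (4) for each part.

Let $a<i<m\le e$. If $e\le e^*$, then $h_i(e)\ge h_m(e)$ by (6) and the choice of $m$. If $e>e^*$, then $h_i(e)>h_a(e)$ by the choice of $e^*$.

Let $m<i<b\le e$. If $e\ge e^*$, then $h_i(e)\ge h_m(e)$ by (6) and the choice of $m$. If $e<e^*$, then $h_a(e)\ge h_m(e)$, so

$$h_i(e)\ge\min\{h_a(e),h_b(e)\}\ge\min\{h_m(e),h_b(e)\}.\qquad∎$$

### A.3 Proof of Proposition 3

*Optimal value.* On $[0,n]$, condition (4) follows from (3). Given an attack $S$, set $\pi_i=\phi(S\cap(0,i])$. Submodularity gives

$$\pi_e-\pi_i\le\phi(S\cap(i,e])\le\rho(i,e).$$

This profile is admissible and costs at most $w(S)$. By (2), its height is $\phi(S)$.

Conversely, given an admissible profile on $[0,n]$, attack the set $S$ of indices at which it rises. By (3), its height is at most the value of any interval cover of $S$. By (2), it is therefore at most $\phi(S)$.

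*Recursion.* Let $\pi_a\le\theta\le\pi_b$, and replace every $\pi_i$ in an admissible profile by $\min\{\pi_i,\theta\}$. No increment grows, so (3) persists and the cost does not increase.

Condition (4) also persists. If $\pi_i<\theta$, then $h_i$ and $h_a$ are unchanged and $h_b$ does not increase. Otherwise the new values satisfy $h_i(e)=\theta+\rho(i,e)\ge\theta+\rho(b,e)=h_b(e)$. Hence the heights attainable at cost at most $k$ form the whole interval $[0,F(a,b,k)]$.

Fix $m$ and $k'$, and apply Proposition 2. The permitted values of $\eta_1$ form $[0,\bar\eta_1]$, and raising $\eta_1$ only relaxes condition (ii). Thus $\eta_1+\eta_2\le\min\{\rho(a,b),\bar\eta_1+\bar\eta_2\}$. Since $\bar\eta_1\le\rho(a,b)$, this bound is attained by

$$\eta_1=\bar\eta_1,\qquad \eta_2=\min\{\bar\eta_2,\ \rho(a,b)-\bar\eta_1\}.$$

There are $O(n^2\Gamma)$ entries, each taking $O(n^2\Gamma)$ operations. Tracing the recursion back recovers a profile and an attack.

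*FPTAS.* Let $\lambda=\max_i\rho(i-1,i)$, which is at most the optimum. If $\lambda=0$, then $\phi\equiv0$. Otherwise round each increment of an optimal profile down to a multiple of $\varepsilon\lambda/n$. The profile remains admissible on $[0,n]$ and loses at most $\varepsilon\lambda$ in height.

Every increment is at most $\lambda$, so the heights of rounded profiles take $O(n^2/\varepsilon)$ values. Proposition 2 lets us tabulate the least cost for every interval and every such height in polynomial time. ∎

### A.4 Proof of Proposition 4

Call $q\in Z$ *essential* in $Z$ if $\psi(Z-q)>\psi(Z)$, that is, if every optimal route in $Z$ visits $q$. Call $Z$ *irredundant* if all its elements are essential.

Inside a good set, the saving $\psi(Z)-\psi(Z+q)$ is nonnegative and does not increase with $Z$. Consequently, inside a good set:

- **(F1)** An element essential in $Z$ is essential in each subset containing it. If $W$ spans $q$, so does each superset of $W$.
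- **(F2)** If $Q\subseteq Z$ spans every element of $Z$, then $\psi(Q)=\psi(Z)$.

We also use Lemmas 1 and 2, which are proved below from these facts.

*Existence.* Let $Q$ be a subset of $R$ of minimum size with $\psi(Q)=\psi(R)$. It is irredundant, and so are its subsets. By Lemma 1, $\psi(W)=\ell(W)$ for every $W\subseteq Q$. This gives the certificate condition for $q\in Q$.

Let $q\in R\setminus Q$. Let $i$ be the second largest element of $Q$ below $q$, or $s$ if there is none. Define $j$ symmetrically above $q$.

Suppose that $i\ne s$ is not essential in $Q+q$. Then $Q+q-i$ is another optimal subset of minimum size, so its increasing route is optimal by Lemma 1. That route passes directly between the two neighbors of $i$ on the route of $Q$. Reinserting $i$ shortens it by $\ell(Q-i)-\ell(Q)>0$, a contradiction.

The same argument applies to $j$. Lemma 2 now gives the certificate condition at $q$.

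*Value.* Let $Q$ certify $R$. Call $Z$ *tight* if $\psi(Z)=\ell(Z)$. If $Z$ and $W$ are tight, intersecting runs of consecutive elements of $Q$, then

$$\psi(Z\cup W)\ge\psi(Z)+\psi(W)-\psi(Z\cap W)\ge\ell(Z)+\ell(W)-\ell(Z\cap W)=\ell(Z\cup W).$$

Thus their union is tight. The windows at elements of $Q$ are tight and successive ones intersect, so $Q$ is tight. This is trivial if $Q=\emptyset$.

For $q\in R\setminus Q$ and $W=W_q(Q)$, we have $\psi(W+q)=\ell(W)\ge\psi(W)$. So $W$ spans $q$. By (F1) and (F2), $\psi(R)=\psi(Q)=\ell(Q)$. ∎

**Lemma 1.** *If $Q$ is good and irredundant, its only optimal route visits all of $Q$ in increasing order. Hence every good set has an increasing optimal route.*

*Proof.* An optimal route visits all of $Q$, and skipping any nonempty section makes it strictly longer. Since $d\ge0$, the successor $y$ of a stop $x$ satisfies $d(x,y)<d(x,z)$ for every stop $z$ after $y$. In particular, the first element uniquely minimizes $d(s,\cdot)$ on $Q$. Symmetrically, the last element uniquely minimizes $d(\cdot,t)$.

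By (F1), these statements apply to every subset of $Q$. Applied to pairs, they show that $d(s,\cdot)$ is strictly increasing and $d(\cdot,t)$ strictly decreasing on $Q$. The optimal route of any triple $x<y<z$ in $Q$ is therefore increasing, so $d(x,y)<d(x,z)$.

It follows that the optimal route of $Q$ starts at its least element and, inductively, always moves to the least unvisited element. For the last assertion, take a minimal subset with the same value of $\psi$. ∎

**Lemma 2.** *Let $Q+q$ be good, where $Q$ is irredundant and spans $q\notin Q$. Let $i<q<j$ belong to $Q\cup\{s,t\}$, each being a terminal or essential in $Q+q$. Then $W=\{x\in Q:i\le x\le j\}$ satisfies $\psi(W+q)=\ell(W)=\psi(W)$.*

*Proof.* Take an increasing optimal route in $W+q$. By (F1), it visits $i$ and $j$. It thus differs from the increasing route through all of $W$ only between $i$ and $j$. If it were shorter, substituting that section into the route of $Q$ would give $\psi(Q+q)<\ell(Q)=\psi(Q)$, a contradiction. ∎

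### A.5 Proof of Proposition 5

For $0\le q\le N$, layer $q$ has a node for each set $W\subseteq[N]$ with at most two elements in $(0,q]$ and at most two in $(q,N]$. The transitions from $W$ in layer $q-1$ to $W'$ in layer $q$ are as follows.

- If $q\notin W$, then $W'=W$.
- If $q\in W$, drop the least element when three elements are at most $q$. In addition, if $W$ has an element above $q$, one still larger element may be added.

The sequences of transitions from layer $0$ to layer $N$ are exactly the sequences $(W_q(Q))_{q}$ with $Q\subseteq[N]$.

A transition receives an arc labeled "$q\notin R$" if $q\notin W'$, and an arc labeled "$q\in R$" if $\psi(W'+q)=\ell(W')$. If $q\in W'$, the weight is $d(q,q^+)$, where $q^+$ follows $q$ in $W'+t$. Otherwise the weight is zero. A source is joined to each $W$ in layer $0$ with weight $d(s,\min(W+t))$. This gives the stated correspondence.

Each layer has $O(N^4)$ nodes. Only $O(N^3)$ of them contain the next index $q$, and each of those has $O(N)$ transitions. There are therefore $O(N^4)$ arcs per layer.

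Suppose that $\phi$ is supermodular. By Proposition 4, every $R$ occurs on some path, and every such path has weight $\psi(R)$. The vertices of the unit-flow polytope of an acyclic network are its paths, which proves (ii).

For (i), charge $w_q$ for the label "$q\notin R$". Dynamic programming over nodes and spent budget finds a heaviest path of charge at most $\Gamma$ in $O(N^5\Gamma)$ operations.

For the FPTAS, assume that the optimum is positive. Try each positive arc weight $\lambda$ as the largest on an optimal path. Delete heavier arcs, round weights down to multiples of $\varepsilon\lambda/(N+1)$, and tabulate the least charge for each node and rounded total. There are $O(N^2/\varepsilon)$ totals. For the correct $\lambda$, which is at most the optimum, the loss is at most $\varepsilon\lambda$. ∎

### A.6 Proof of Proposition 6

By Proposition 4 and Lemma 1, $\underline\psi=\psi=\overline\psi$ on good sets.

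"⇒": Conditions (i) and (iii) are now immediate, and (ii) follows from (F2).

"⇐": Suppose that (i)–(iii) hold, and let $U$ be a minimal set that is not good. Then $k:=|U|\ge6$. Some $X,Y\subseteq U$ violate supermodularity. Neither contains the other, and minimality gives $X\cup Y=U$. Hence $X$, $Y$ and $X\cap Y$ are good, and (iii) gives

$$\overline\psi(U)\ge\psi(X)+\psi(Y)-\psi(X\cap Y)>\psi(U).$$

Thus no optimal route in $U$ is increasing. Moreover, $U$ is irredundant, because $\psi(U-q)=\overline\psi(U-q)\ge\overline\psi(U)>\psi(U)$ for each $q\in U$.

*Step 1: an increasing prefix and suffix.* Let $s=p_0,p_1,\dots,p_k,t$ be an optimal route in $U$, and let $D_a$ be its length up to $p_a$. Then $d(p_a,p_b)\ge D_b-D_a$. By irredundancy, this is strict when $b\ge a+2$.

A route in $U-p_k$ whose last stop before $t$ is $p_z$ therefore has length at least $D_z+d(p_z,t)$. Equality requires it to visit all of $p_1,\dots,p_z$. Let $r$ be the least index in $\{0,\dots,k-1\}$ minimizing this bound, and put $A=\{p_1,\dots,p_r\}$.

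Then $\psi(A)=\psi(U-p_k)$, and every element of $A$ is essential in the good set $U-p_k$. By (F1) and Lemma 1, $A$ is irredundant and $p_1<\dots<p_r$.

The same argument from the other end gives a possibly empty increasing suffix $B$ of $p_2,\dots,p_k$. It satisfies $\psi(B)=\psi(U-p_1)$, and its elements are essential in $U-p_1$. The sets $A$ and $B$ are disjoint, since otherwise the whole route would be increasing.

*Step 2: four elements span $U$.* Put $W=\{p_1,p_2,p_{k-1},p_k\}$. We claim that each $q\in U\setminus W$ is spanned by a subset of $W$. If $|A|\le2$ or $|B|\le2$, that set itself will do.

Otherwise $p_2\in A$ and $p_{k-1}\in B$. By Lemma 2, each element of $(U-p_k)\setminus A$ is spanned by its nearest lower and upper neighbors in $A$, as far as these exist. The corresponding statement holds for $B$ in $U-p_1$.

Apply this to $p_{k-1}\notin A$. Since $p_{k-1}$ is essential in $U-p_1$, (F1) shows that its neighbors in $A$ must include $p_1$. Hence $p_{k-1}<p_2$.

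Now let $q\in U\setminus W$. If $q<p_2$, then $q\notin A$ and its neighbors in $A$ lie in $\{p_1,p_2\}$. Otherwise $q>p_2>p_{k-1}$, so $q\notin B$ and its neighbors in $B$ lie in $\{p_{k-1},p_k\}$. This proves the claim.

Each $W+q$ is good by (i), so (F1) gives $U\subseteq\operatorname{cl}(W)$. Since $U$ is irredundant,

$$\psi(\operatorname{cl}(W))\le\psi(U)<\psi(W),$$

contradicting (ii).

*Running time.* Conditions (i) and (ii) take $O(N^6)$ operations. Condition (iii) fails exactly when

$$\ell(Q_1)+\ell(Q_2)-\ell(Q_3)-\ell(Q_4)>0$$

for some $X,Y$, certificates $Q_1$ of $X$ and $Q_2$ of $Y$, and sets $Q_3\subseteq X\cup Y$ and $Q_4\subseteq X\cap Y$.

To maximize this expression, scan $q=1,\dots,N$. Keep one node in each of two copies of $\mathcal D$, together with the last stop of the routes of $Q_3$ and $Q_4$. The two labels at $q$ determine whether $q$ may join $Q_3$ or $Q_4$. The objective is additive along the scan, with the hops of $Q_3$ and $Q_4$ to $t$ subtracted at the end. This is a longest path problem in an acyclic network with $O(N^{10})$ arcs per layer. ∎

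### A.7 Proof of Corollary 1

Replace an undirected edge $\{u,v\}$ by one arc $(a,b)$ on two new nodes, carrying the data of the edge. Add zero-length arcs $(u,a),(v,a),(b,u),(b,v)$. The value function is unchanged.

A repairing defender who uses arc $j$ repairs it exactly when this pays. Hence $\phi'$ is the SP value function for the nonnegative lengths $c_j+\min\{0,r_j-\delta_j\}$ and the same increments.

When the source and sink share a face, the maximum flow equals a shortest path distance in the planar dual. There each primal arc contributes one arc whose length is its capacity and a reverse arc of length zero [16]. The MaxF value is therefore an SP interdiction value function of $1-x$. This substitution preserves both properties. ∎

### A.8 Proof of Proposition 7

**(i) Recognition.** A violating pair of attacks is a polynomially checkable witness, so all three problems are in coNP.

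*MinCF.* We start from the hardness of recognition for polynomials [5, 6], in the following form. Let $\nu$ count the violated clauses of a 3-CNF formula, and let $y,y'$ be new variables. Define $g$ as $yy'(\nu-1)$ plus a large multiple of the sum of all products of two distinct variables other than $yy'$.

The second difference of $g$ in $y,y'$ is $\nu-1$, and all other second differences are positive. Thus $g$ is supermodular, and $-g$ submodular, exactly when the formula is unsatisfiable. It now suffices to realize any multilinear polynomial, up to an affine function, as a MinCF value function.

With $\bar x=1-x$, the identity

$$-x_1\cdots x_r=-x_1+\sum_{i=2}^r x_1\cdots x_{i-1}\bar x_i$$

lets us write the polynomial, up to an affine function, as $\sum_k\omega_kT_k$. Here $\omega_k>0$ and each $T_k$ is a nonempty product of literals. Put $M=\sum_k\omega_k$. As in the selection problem [20], each product gets its own node.

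Create a node $o$ with supply $M$, nodes $u_j$ with supply $M$, nodes $v_j$ with demand $M$, and nodes $z_k$ with demand $\omega_k$. Give all of the following arcs non-binding capacities:

- $(o,v_j)$ and $(u_j,o)$ of cost 1, and their reverses of cost 0;
- an attackable arc $(u_j,v_j)$ of cost $2x_j$;
- $(v_j,z_k)$ of cost 0 if $x_j$ occurs in $T_k$;
- $(u_j,z_k)$ of cost 1 if $\bar x_j$ occurs in $T_k$.

In the dual, fix the potential $\mu_o=0$. Then

$$0\le\mu_{v_j}\le1,\qquad -1\le\mu_{u_j}\le0,\qquad \mu_{v_j}-\mu_{u_j}\le2x_j.$$

We maximize $M\sum_j(\mu_{v_j}-\mu_{u_j})+\sum_k\omega_k\mu_{z_k}$. At an optimum, $\mu_{z_k}$ is the minimum of the values $\mu_{v_j}$ or $1+\mu_{u_j}$ belonging to the literals of $T_k$.

If $x_j=0$, both potentials are zero. If $x_j=1$, it is optimal to take $\mu_{v_j}=1$ and $\mu_{u_j}=-1$, since lowering $\mu_{u_j}$ gains at rate $M$ and loses at rate at most $M$. Therefore

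$$\phi(x)=2M\sum_jx_j+\sum_k\omega_kT_k(x).$$

*MaxF.* Take a Subset Sum instance with positive integers $a_j$ of total $L$ and a target $0<K<L$. Let $M>2L$, and use the following arcs and capacities:

- $(s,v_j)$ of capacity $2M$, which attack $x_j$ reduces to zero, and $(v_j,t)$ of capacity $M$;
- $(u,v_j)$ and $(v_j,u')$ of capacity $2a_j$;
- $(s,u)$ of capacity $2K+1$, and $(u',t)$ of capacity $2(L-K)+1$;
- $(u,u')$ of capacity 1, which attack $x_0$ reduces to zero.

A minimum cut places $v_j$ on the sink side exactly when $x_j=1$. Put $\sigma=\sum_{j\ge1}a_jx_j$. Minimizing over the sides of $u$ and $u'$ gives

$$\phi=M\sum_{j\ge1}(1-x_j)+\min\{2\sigma,2K+1\}+\min\{2(L-\sigma),2(L-K)+1\}+(1-x_0)\mathbf 1[\sigma=K].$$

The first term is modular, and the next two are concave in $\sigma$ and hence submodular. So $\phi$ is submodular if no subset sums to $K$. If some subset does, the marginal value of $x_0$ is $-1$ there and $0$ at the full set, which violates submodularity.

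**(ii) Optimization.** Given a graph $(V,E)$, take arcs $(s,v)$ of capacity $|E|$ that an attack reduces to zero. Add unit-capacity arcs $(v,e)$ for $v\in e$ and $(e,t)$ for $e\in E$. The maximum flow is $\sum_{uv\in E}(1-x_ux_v)$, which is submodular. Minimizing it with $\Gamma$ attacks decides whether there is a clique of size $\Gamma$, as in Wood's reduction [17].

Given a bipartite graph, direct its edges from left to right with unit capacity. Join $s$ to each left vertex, and each right vertex to $t$, by arcs of capacity $|E|$ that an attack reduces to zero. The maximum flow is $\sum_{uv\in E}(1-x_u)(1-x_v)$, which is supermodular. Minimizing it means choosing $\Gamma$ vertices that cover the most edges, which is NP-hard in bipartite graphs [18, Theorem 4.1], [19].

Finally, give all arcs cost zero and add an arc $(t,s)$ of cost $-1$ and capacity $|E|$. This yields MinCF instances whose value functions are the negatives of these two, proving both claims for MinCF. ∎
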